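\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,cite,enumerate}

\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{prop}{\bf Proposition}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Implicit-Explicit networks on switching graphs:\\ The dwell time needed by the distributed median solver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Implicit-Explicit Method gives a discrete-time distributed median solver that needs no common time step.
Its robustness to outliers, however, has been studied on a fixed graph.
We show that this robustness can be lost when the graph switches, even though the graph stays undirected, unweighted and connected: under two alternating stars, two agents with outlying data dictate the output for all large coupling gains.
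We then determine how slow the switching has to be.
For $N$ agents, $2\le r<N/2$ outliers and large gain, the dwell time required in the worst case is, up to absolute constant factors, $\frac{Nr^3}{N-2r}\log\frac Nr$.
In particular, the median itself requires a dwell time of order $N^4$.
We also show that no dwell time is needed if each agent remembers the largest degree it has had.
\end{abstract}

\section{Introduction}

A network that agrees on the median of its agents' data gives a meaningful answer as long as fewer than half of the data are corrupted.
This has led to median consensus protocols in continuous time~\cite{fgp,dashti,lks} and in discrete time~\cite{vasiljevic}, with applications to resilient estimation and to teams of mobile robots.

A particularly simple discrete-time solver was obtained by Lee~\cite{lee}.
It applies the Implicit-Explicit Method, used earlier for least squares~\cite{wang}, to a strongly coupled network designed by the blended dynamics approach~\cite{lks,leeshim}.
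Each agent stores one number, and the coupling gain $k$ is the only shared parameter.
On a fixed undirected connected graph, the states approach the median up to an error that vanishes as $k$ grows.
A design theory for networks with locally chosen steps has since been developed in~\cite{heo}, also on a fixed graph.

However, the links of a mobile network change.
For the explicit method with a small common step this is harmless, since its averaging matrices remain doubly stochastic~\cite{nedic}.
In the Implicit-Explicit Method, an agent of degree $d_i$ takes its own step $1/(1+kd_i)$.
On a fixed graph, the short step of a well-connected agent is offset exactly by its large weight in the network average.
When the degrees change, this balance is lost, and one may ask how many outliers the solver still tolerates.

In this paper we answer this question for unweighted undirected graphs that are connected at every time.
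An outlier is an agent with an arbitrary datum; every agent follows the protocol.
Under arbitrary switching, one outlier is always tolerated, but two need not be.
For $2\le r<N/2$ and large gain, a dwell time of order
\begin{align}\label{eq:Delta}
\Delta(N,r):=\frac{Nr^3}{N-2r}\,\log\frac Nr
\end{align}
is sufficient, and in the worst case necessary, to tolerate $r$ outliers.
Thus two outliers require a dwell time of order $\log N$, and the median requires one of order $N^4$.
The latter exceeds by a factor of $N$ the worst-case time in which a random walk covers a fixed graph~\cite{barnes}.

It is known that changing degrees can make random walks and equal-neighbor averaging exponentially slow~\cite{avin,olshevsky}, and that polynomial bounds return when the stationary distribution is kept fixed~\cite{olshevsky,sauerwald}.
It is also known that averaging matrices which are not doubly stochastic can bias distributed optimization~\cite{morral}.
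We are not aware of an earlier result that determines the dwell time needed to control this bias.
Our proof adapts an entropy argument of Sa\u{g}lam~\cite{saglam}, and our remedy borrows the degree-learning idea of~\cite{charron}.

The rest of the paper proceeds as follows.
Section~\ref{sec:net} describes the method on switching graphs and defines the influence of an agent.
Section~\ref{sec:med} states and proves the results on the median solver.
Section~\ref{sec:ex} gives the switching sequences that defeat it, and Section~\ref{sec:conc} concludes.
The two arguments responsible for the logarithm in~\eqref{eq:Delta} are in the appendices.

\section{Discretization of networks on switching graphs}\label{sec:net}

Let $\cN=\{1,\dots,N\}$.
Unless stated otherwise, a \emph{graph} is a simple, unweighted, undirected and connected graph on $\cN$.
At time $n$ the agents communicate over a graph $\cG[n]$, with neighbor sets $\cN_i[n]$, degrees $d_i[n]$, degree matrix $\cD[n]$ and adjacency matrix $\cA[n]=[\alpha_{ij}[n]]$.
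The sequence has \emph{dwell time} $\tau$ if the time axis can be cut into intervals of at least $\tau$ steps, on each of which the graph is constant.
Logarithms are natural, and we write $g(S)=\sum_{v\in S}g(v)$ for a function $g$ on $\cN$.

For individual vector fields $f_i$, the network of~\cite{lee} is
\begin{align*}
x_i[n+1]-x_i[n]&=f_i(x_i[n+1])\\
&\quad+k\sum_{j\in\cN_i[n]}(x_j[n]-x_i[n+1]).
\end{align*}
With $m_i[n]:=1+kd_i[n]$ and the stochastic matrix $\cB_k[n]:=(I+k\cD[n])^{-1}(I+k\cA[n])$, this reads
\begin{align}\label{eq:imex}
x_i[n+1]=(\cB_k[n]x[n])_i+\frac{f_i(x_i[n+1])}{m_i[n]}.
\end{align}
As $k\to\infty$, $\cB_k$ tends to the random walk matrix $\cP:=\cD^{-1}\cA$, and $k/m_i$ tends to $1/d_i$.

This suggests the following definition.
Given a list of graphs $\cH_0,\dots,\cH_{T-1}$, let $X_0,\dots,X_T$ be the walk in which $X_{t+1}$ is a uniformly chosen neighbor of $X_t$ in $\cH_t$.
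Let $\pi_t$ be the law of $X_t$, and put
$$h_t(v):=\frac{\pi_t(v)}{\deg_{\cH_t}(v)},\qquad \Gamma(v):=\sum_{t=0}^{T-1}h_t(v).$$
We call $\Gamma(v)$ the \emph{influence} of agent $v$.
Note that $\Gamma(\cN)\ge T/N$.
For a time window $\{n,\dots,n+T-1\}$ we always take the graphs in reverse order, $\cH_t=\cG[n+T-1-t]$.
Then, for $X_0=i$ and constant vector fields, the coefficient of $f_v$ in $x_i[n+T]$ is $\Gamma(v)/k+O(k^{-2})$.

If all graphs in the list are equal, then $\pi_{t+1}=\cA h_t$, and hence
\begin{align}\label{eq:basic}
h_{t+1}=\cP h_t,\qquad \pi_{t+1}(v)\le h_t(\cN).
\end{align}
Moreover $(\cD-\cA)\Gamma=\pi_0-\pi_T$.
Summing this over a set $S$ gives
\begin{align}\label{eq:cut}
\sum_{u\in S,\,v\notin S}\alpha_{uv}\big(\Gamma(u)-\Gamma(v)\big)=\pi_0(S)-\pi_T(S).
\end{align}
On a fixed graph, $\Gamma(v)/T$ tends to $1/\sum_jd_j$ for every $v$, so all agents count equally.
Each switch starts a new transient, and we have to determine how much influence these transients can redistribute.

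\section{Dwell time for the distributed median solver}\label{sec:med}

Agent $i$ holds a datum $o_i\in\mathbb{R}$.
The solver of~\cite{lee} corresponds to $f_i(x)=\mathrm{sgn}(o_i-x)$ in~\eqref{eq:imex}.
With $y[n]:=\cB_k[n]x[n]$, it is
\begin{align}\label{eq:solver}
\begin{split}
x_i[n+1]&=y_i[n]+s_i[n]/m_i[n],\\
s_i[n]&=\begin{cases}1,&\text{if } y_i[n]<o_i-1/m_i[n],\\ -1,&\text{if } y_i[n]>o_i+1/m_i[n],\\ 0,&\text{otherwise.}\end{cases}
\end{split}
\end{align}
Our proofs allow any value $s_i[n]\in[-1,1]$ in the third case.
They therefore also cover the set-valued implicit step, which puts $x_i[n+1]=o_i$ there.

Let $o_1^s\le\dots\le o_N^s$ be the sorted data, and for $r<N/2$ let
$$\cI_r:=[o^s_{r+1},\,o^s_{N-r}].$$
A number lies in $\cI_r$ exactly when it lies in the range of the remaining data whichever $r$ data are discarded.
So tolerating $r$ outliers means approaching $\cI_r$.
For $r=\lfloor (N-1)/2\rfloor$, the interval $\cI_r$ is the set of medians $\mathcal{M}_\mathcal{O}$.
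We also write $\mathcal{O}_S:=[\min_{j\in S}o_j,\max_{j\in S}o_j]$, and $\|x\|_\Xi$ for the distance from $x$ to a set $\Xi$.
Our main result is the following.

\begin{thm}\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for all integers $2\le r<N/2$, with constants $k^*$ and $M$ that depend only on $N$ and $r$.
\begin{enumerate}[(a)]
\item For every sequence of graphs with dwell time at least $C\Delta(N,r)$, every $k>k^*$, and all data and initial conditions, the solution of~\eqref{eq:solver} satisfies
$$\limsup_{n\to\infty}\|x_i[n]\|_{\cI_r}\le M/k,\qquad i\in\cN.$$
\item There is a periodic sequence of graphs with dwell time at least $c\Delta(N,r)$ such that, for $F=\{1,\dots,r\}$, every $k>k^*$, and all data and initial conditions,
$$\limsup_{n\to\infty}\|x_i[n]\|_{\mathcal{O}_F}\le M/k,\qquad i\in\cN.$$
\end{enumerate}
\QEDB
\end{thm}

In (b), if the $r$ agents in $F$ share a value, the whole network approaches that value, however far it lies from the other data.
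Increasing the gain only makes this more precise.
We have not optimized the constants: $C=7000$ works, while our $c$ is extremely small because of Appendix~\ref{app:chain}.
A constant sequence has every dwell time, so (a) applies to every fixed graph.\footnote{This includes bipartite graphs. On these, $\cP$ has the eigenvalue $-1$, so the gain-independent spectral gap used in the proof in~\cite{lee} is not available.}

Both parts rest on one criterion.
Call a set $S$ \emph{dominant with horizon $T$} if $\Gamma(S)-\Gamma(S^c)\ge1$ for every window of length $T$ and every initial law $\pi_0$.

\begin{lem}\label{lem:dom}
If $S$ is dominant with horizon $T$, then there are $k^*$ and $M$, depending only on $N$ and $T$, such that every solution of~\eqref{eq:solver} with $k>k^*$ satisfies $\limsup_{n}\|x_i[n]\|_{\mathcal{O}_S}\le M/k$ for all $i$.
\QEDB
\end{lem}

\begin{IEEEproof}
Let $\mu=\max_{j\in S}o_j$, and let $\xi_i=-1$ on $S$ and $\xi_i=1$ on $S^c$.
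If $s_i>\xi_i$, then $i\in S$ and $y_i\le o_i+1/m_i$.
Hence
\begin{align}\label{eq:dich}
x_i[n+1]\le\max\{y_i[n]+\xi_i/m_i[n],\ \mu+2/k\}.
\end{align}
Put $\lambda=1/(2T^2)$ and $z_i=e^{\lambda k(x_i-\mu)}$.
By~\eqref{eq:dich} and Jensen's inequality,
$$z[n+1]\le Q_k[n]z[n]+e^{2\lambda}1_N$$
entrywise, where $Q_k[n]:=\mathrm{diag}(e^{\lambda k\xi_i/m_i[n]})\,\cB_k[n]$.

As $k\to\infty$, the $i$th row sum of $Q_k[n+T-1]\cdots Q_k[n]$ tends to $\E e^{\lambda Y}$, where $X_0=i$ and $Y=\sum_{t<T}\xi_{X_t}/\deg_{\cH_t}(X_t)$.
We have $|Y|\le T$ and $\E Y=\Gamma(S^c)-\Gamma(S)\le-1$.
Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$\E e^{\lambda Y}\le1-\lambda+\lambda^2T^2=1-\lambda/2.$$
There are finitely many sets $S$ and lists of $T$ graphs, so all these row sums are at most $1-\lambda/4$ once $k>k^*(N,T)$.

The row sums of a single $Q_k[n]$ are at most $e^\lambda$, and $\lambda(T+1)\le1$.
Therefore
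$$\|z[n+T]\|_\infty\le(1-\lambda/4)\|z[n]\|_\infty+eT.$$
This gives $\limsup_n\|z[n]\|_\infty\le8eT^3$, that is, $\limsup_nx_i[n]\le\mu+M/k$ with $M=2T^2\log(8eT^3)$.
Changing the signs of the states and the data gives the lower bound.
\end{IEEEproof}

The next lemma concerns a single graph.
Its first inequality says that an agent gains excess influence only when the walk starts from a concentrated law.
The second says that a concentrated law is reached only after much influence has been accumulated.

\begin{lem}\label{lem:one}
Let the walk make $T\ge1$ steps on one graph, from any initial law, and let $1\le q\le N$.
Then
\begin{align}
\max_v\Gamma(v)&\le\frac{\Gamma(\cN)}q+\frac q2\max_{|S|=q}\pi_0(S),\label{eq:excess}\\
\max_{|S|=q}\pi_T(S)&\le\frac{32q}{T}\log\Big(\frac{9N}q\Big)\,\Gamma(\cN).\label{eq:conc}
\end{align}
\QEDB
\end{lem}

\begin{IEEEproof}
Number the agents so that $\Gamma(1)\ge\dots\ge\Gamma(N)$, and let $a=\max_{|S|=q}\pi_0(S)$.
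Apply~\eqref{eq:cut} to $S=\{1,\dots,j\}$ with $j<q$.
At least one edge leaves $S$, and each such edge contributes at least $\Gamma(j)-\Gamma(j+1)\ge0$.
So $\Gamma(j)-\Gamma(j+1)\le a$.
Thus $\Gamma(j)\ge\Gamma(1)-(j-1)a$ for $j\le q$, and summing over $j$ gives~\eqref{eq:excess}.
Inequality~\eqref{eq:conc} is proved in Appendix~\ref{app:conc}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
(a) Let $\tau\ge7000\Delta(N,r)$ be the dwell time.
Cut a window of length $T$ at the switching times, and number the pieces in the order in which the walk meets them.
All pieces except possibly the first and the last have length at least $\tau$.

Apply~\eqref{eq:excess} to each piece.
On the first two pieces, bound the initial mass of a set by $1$.
On each later piece, bound it by applying~\eqref{eq:conc} to the preceding piece.
Summing over the pieces gives, for the whole window,
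$$\max_v\Gamma(v)\le\Big(\frac1q+\frac{16q^2}\tau\log\frac{9N}q\Big)\Gamma(\cN)+q.$$
Take $q=\min\{N,3r\}$.
Then $1-2r/q\ge(N-2r)/(3N)$.
Also $\log(9N/q)\le4\log(N/r)$, because $q>2r$ and $N/r>2$.
For any set $S$ of $N-r$ agents we obtain
\begin{align*}
&\Gamma(S)-\Gamma(S^c)\ge\Gamma(\cN)-2r\max_v\Gamma(v)\\
&\quad\ge\Big(\frac{N-2r}{3N}-\frac{1152\,r^3}\tau\log\frac Nr\Big)\Gamma(\cN)-N^2\\
&\quad\ge\frac{N-2r}{6N}\cdot\frac TN-N^2.
\end{align*}
Hence every such $S$ is dominant with horizon $12N^4$.
Applying Lemma~\ref{lem:dom} to the agents with the $N-r$ smallest data, and to those with the $N-r$ largest, proves (a).

(b) By Lemma~\ref{lem:dom}, it suffices to make $F$ dominant.
Section~\ref{sec:ex} gives periodic sequences that do so with dwell time
\begin{enumerate}[(i)]
\item $1$, in all cases;
\item $\lfloor Nr^3/(288(N-2r))\rfloor$, if $r\ge10^4$;
\item at least $c_0r^3\log(N/r)$, if $N/r\ge K_0$,
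\end{enumerate}
where $c_0>0$ and $K_0\ge4$ are absolute constants.
If $N/r\ge K_0$, then $N/(N-2r)\le2$, and we use (iii).
If $N/r<K_0$ and $r\ge10^4$, then $\log(N/r)<\log K_0$, and we use (ii).
Only finitely many pairs $(N,r)$ remain, and (i) covers them after decreasing $c$.
\end{IEEEproof}

The restriction $r\ge2$ is needed, because a single outlier never succeeds.

\begin{prop}\label{prop:one}
Let $N\ge3$.
For every sequence of graphs and every $k>0$, every solution of~\eqref{eq:solver} satisfies $\limsup_n\|x_i[n]\|_{\cI_1}\le3/k$ for all $i$.
\QEDB
\end{prop}

\begin{IEEEproof}
Let agent $v$ hold the largest datum.
Put $u_i=x_i-o^s_{N-1}-2/k$ for $i\ne v$, and $u_v=x_v-o^s_{N-1}-3/k$.
Inequality~\eqref{eq:dich} for $S=\cN\setminus\{v\}$ gives
$$u_i[n+1]\le\max\{0,\ (\cB_k[n]u[n])_i-\eta_i[n]/m_i[n]\},$$
where $\eta_v=d_v-1$ and $\eta_i=1-\alpha_{iv}$ for $i\ne v$.
These are nonnegative integers with sum $N-2\ge1$.

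So $V[n]:=\max\{0,\max_iu_i[n]\}$ is nonincreasing, and some $u_i[n+1]$ lies below $V[n]$ by at least $\min\{V[n],1/(1+kN)\}$.
The entries of $\cB_k$ on the diagonal and on the edges are at least $\theta:=\min\{1,k\}/(1+kN)$.
By connectivity, this gap spreads to at least one more agent in each step, while shrinking at most by the factor $\theta$.
Hence
$$V[n+N]\le V[n]-\theta^{N-1}\min\{V[n],1/(1+kN)\},$$
and $V[n]\to0$.
The lower bound is symmetric.
\end{IEEEproof}

Finally, the dwell time can be avoided without any new shared parameter.
Following the idea of learning degree bounds in~\cite{charron}, let agent $i$ store
$$\bar d_i[n]:=1+\max_{t\le n}d_i[t].$$
It then runs~\eqref{eq:solver} with $m_i[n]=1+k\bar d_i[n]$ and
\begin{align}\label{eq:fix}
y_i[n]=x_i[n]+\frac k{m_i[n]}\sum_{j\in\cN_i[n]}(x_j[n]-x_i[n]).
\end{align}
This is the Implicit-Explicit Method on the graph with an added self-loop of weight $\bar d_i-d_i$ at agent $i$.

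\begin{thm}\label{thm:fix}
There are $k^*$ and $M$, depending only on $N$, such that for every sequence of graphs and every $k>k^*$, every solution of the solver modified by~\eqref{eq:fix} satisfies $\limsup_n\|x_i[n]\|_{\mathcal{M}_\mathcal{O}}\le M/k$ for all $i$.
\QEDB
\end{thm}

\begin{IEEEproof}
The integers $\bar d_i[n]\le N$ are nondecreasing, so they are constant after some time.
From then on, the walks on the graphs with self-loops have the common stationary law $\bar d_v/\sum_j\bar d_j$.
Their matrices have entries at least $1/N$ on the diagonal and on the edges, so any product of $N-1$ of them has all entries at least $N^{-N}$.
Thus $\pi_t$ converges to the stationary law geometrically, at a rate that depends only on $N$.
It follows that $\Gamma(v)=\sum_{t<T}\pi_t(v)/\bar d_v$ differs from $T/\sum_j\bar d_j$ by at most a constant that depends only on $N$.

Hence every strict majority is dominant, with a horizon that depends only on $N$.
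The proof of Lemma~\ref{lem:dom} applies unchanged to this finite family of weighted graphs.
Use it for the agents with the $\lfloor N/2\rfloor+1$ smallest data, and for those with the $\lfloor N/2\rfloor+1$ largest.
\end{IEEEproof}

\section{Switching that defeats the solver}\label{sec:ex}

Let $2\le r<N/2$ and $F=\{1,\dots,r\}$.
We call $\Gamma(F)-\Gamma(F^c)$ the \emph{margin}.

\subsection{Two stars}

Alternate at every step between the star centered at $1$ and the star centered at $2$.
Stars with a moving center were used to trap a random walk in~\cite{avin}.

Once the walk is at a leaf, it moves to the current center, which is a leaf of the next star.
From then on it alternates between $1$ and $2$, always with degree one.
From the current center, it moves to the next center with probability only $1/(N-1)$.
So the expected number of steps before the alternation begins is at most $3$, and the margin over $T$ steps is at least $T-6$.
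Hence $F$ is dominant with horizon $7$, which is (i).

\subsection{A lollipop and the complete graph}\label{sec:lolli}

A \emph{cycle} is a finite list of graphs that ends with at least two steps on the complete graph.
On the complete graph we have $|\pi_t(S)-|S|/N|\le(N-1)^{-t}$.
So the law at the end of a cycle satisfies
\begin{align}\label{eq:flat}
\frac1{2N}\le\pi(v)\le\frac2N,\qquad v\in\cN.
\end{align}
Suppose that the margin over a cycle is positive for every initial law satisfying~\eqref{eq:flat}.
By compactness, it is bounded away from zero.
Now reverse the cycle and repeat it periodically.
In any window, all but a bounded number of steps of the walk belong to complete cycles that start from~\eqref{eq:flat}.
Therefore $F$ is dominant.

The \emph{lollipop} consists of the path $1,2,\dots,r+1$ and a clique on $\{r+1,\dots,N\}$.
From any vertex of $F$, the hitting time $\sigma$ of $r+1$ satisfies $\E\sigma\le r^2$.
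Let $r\ge10^4$ and
$$T=\Big\lfloor\frac{Nr^3}{288(N-2r)}\Big\rfloor\ge32r^2.$$
Consider the cycle of $T$ steps on the lollipop and $T$ steps on the complete graph, started from~\eqref{eq:flat}.

On the lollipop, $h_t\le2/N$ for all $t$, by~\eqref{eq:basic}.
Hence $\pi_t(r+1)\le2/N+1/(N-r-1)\le5/N$, and $h_t(r+1)\le10/N^2$.
For $j\in F$, stopping the representation $h_T=\cP^Th_0$ at $\sigma$ gives
$$\pi_T(j)\le2h_T(j)\le2\Big(\frac{10}{N^2}+\frac2N\cdot\frac{r^2}T\Big)\le\frac1{4N}.$$
Now~\eqref{eq:cut} with $S=\{1,\dots,j\}$ gives $\Gamma(j)-\Gamma(j+1)\ge j/(4N)$ for $j\le r$.
Therefore
$$\Gamma(F)\ge r\Gamma(r+1)+\frac{r^3}{12N}.$$
With $S=\{1,\dots,r+1\}$, it gives
$$\Gamma(F^c)\le(N-r)\Gamma(r+1)+\frac5N.$$
Here $\Gamma(r+1)\le10T/N^2$.

On the complete graph, the margin is
$$\frac1{N-1}\sum_{t<T}(2\pi_t(F)-1)\ge-\frac{2T(N-2r)}{N^2}-\frac3N.$$
The margin over the cycle is thus at least
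$$\frac{r^3}{12N}-\frac8N-\frac{12T(N-2r)}{N^2}\ge\frac{r^3}{24N}-\frac8N>0,$$
which proves (ii).
In particular, two graphs already force the order $N^4$ for the median.

\subsection{A chain of cliques}

The lollipop turns a mass $\phi$ on each outlier into an influence of about $r^3\phi/3$.
When $N/r$ is large, we can deliver this mass at little cost in influence to the other agents.
We send the walk through a chain of about $\log(N/r)$ large cliques, where little influence accumulates, and switch to the lollipop while the mass arriving at $F$ is still growing quickly.
Appendix~\ref{app:chain} turns this into a cycle of four graphs and proves (iii).

\section{Conclusion}\label{sec:conc}

The Implicit-Explicit Method replaces a common time step by steps that depend on the degrees.
On switching unweighted connected graphs and for large gain, the price is a worst-case dwell time of order $\Delta(N,r)$ for tolerating $2\le r<N/2$ outliers.
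One additional stored integer per agent removes this requirement.
We have not determined the best constants, nor the dwell time needed when the degrees are bounded or when only a few links change at each switch.

\appendices

\section{Proof of the concentration bound~\eqref{eq:conc}}\label{app:conc}

Fix a graph, and use the inner product $\langle a,b\rangle=\sum_vd_va(v)b(v)$ with its norm $\|\cdot\|$.
Then $\cP$ is a self-adjoint contraction.
We first show that mass cannot arrive in a set suddenly.

\begin{lem}\label{lem:growth}
Let $a,b\ge0$ and $\varphi_t=\langle\cP^ta,b\rangle$.
If $t\ge2$ and $\varphi_t>0$, then
$$\frac{\varphi_{t-2}}{\varphi_t}\ge1-\frac4{t-1}\log\frac{\|a\|\|b\|}{\varphi_t}.$$
\QEDB
\end{lem}

For unit vectors, Sa\u{g}lam~\cite{saglam} proved $\varphi_{t+2}\ge\varphi_t^{1+2/t}$, which limits the decay of $\varphi_t$.
We need a limit on its growth.
The conditioned walk below, the bound on its entropy, and the idea of comparing its forward and backward steps are taken from~\cite{saglam}.

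\begin{IEEEproof}
Let $(Z_0,\dots,Z_t)$ take the value $(z_0,\dots,z_t)$ with probability
$$d_{z_0}a(z_0)\cP_{z_0z_1}\cdots\cP_{z_{t-1}z_t}b(z_t)/\varphi_t.$$
Put $a_s=\cP^sa$ and $b_s=\cP^{t-s}b$.
By reversibility, $Z_s=v$ has probability $d_va_s(v)b_s(v)/\varphi_t$.
Given $Z_s=v$, the laws of $Z_{s-1}$ and $Z_{s+1}$ are
$$p^-(u)=p(u)\frac{a_{s-1}(u)}{a_s(v)},\qquad p^+(u)=p(u)\frac{b_{s+1}(u)}{b_s(v)},$$
where $p(u)=\cP_{vu}$.
For $1\le s\le t-1$, averaging over $v$ gives
\begin{align}\label{eq:short}
\E\sum_{u:\,p(u)>0}\frac{p^-(u)p^+(u)}{p(u)}\le\frac{\langle a_{s-1},b_{s+1}\rangle}{\varphi_t}=\frac{\varphi_{t-2}}{\varphi_t}.
\end{align}

Write $\mathrm{KL}$ for relative entropy, and recall that $\sum_u(\sqrt{p^\pm}-\sqrt p)^2\le\mathrm{KL}(p^\pm\|p)$.
By the Cauchy--Schwarz and triangle inequalities,
\begin{align*}
\sum_u\frac{p^-p^+}p&\ge\Big(\sum_u\sqrt{p^-p^+}\Big)^2\ge1-\sum_u\big(\sqrt{p^-}-\sqrt{p^+}\big)^2\\
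&\ge1-2\,\mathrm{KL}(p^-\|p)-2\,\mathrm{KL}(p^+\|p).
\end{align*}
The expectations of the two entropies are
$$\kappa_s^-=\E\log\frac{a_{s-1}(Z_{s-1})}{a_s(Z_s)},\qquad\kappa_s^+=\E\log\frac{b_{s+1}(Z_{s+1})}{b_s(Z_s)}.$$
So~\eqref{eq:short} gives $1-\varphi_{t-2}/\varphi_t\le2(\kappa_s^-+\kappa_s^+)$ for $1\le s\le t-1$.

All the $\kappa_s^\pm$ are nonnegative, including $\kappa_t^-$ and $\kappa_0^+$.
Their sums telescope, and Jensen's inequality gives
\begin{align*}
\sum_{s=1}^t\kappa_s^-+\sum_{s=0}^{t-1}\kappa_s^+&=\E\log\frac{a(Z_0)}{b_0(Z_0)}+\E\log\frac{b(Z_t)}{a_t(Z_t)}\\
&\le\log\frac{\|a\|^2}{\varphi_t}+\log\frac{\|b\|^2}{\varphi_t}.
\end{align*}
Summing the bound on $1-\varphi_{t-2}/\varphi_t$ over $s$ proves the lemma.
\end{IEEEproof}

Now let $|S|=q$, $\Lambda=\log(9N/q)\ge2$ and $\gamma=\Gamma(\cN)/T$.
We must show that $\pi_T(S)\le32q\Lambda\gamma$.
By~\eqref{eq:basic},
\begin{align}\label{eq:total}
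\sum_{t=1}^T\pi_t(S)\le qT\gamma.
\end{align}
So we may assume that $T>32\Lambda$ and $\pi_T(S)\ge2q\gamma$.

Again by~\eqref{eq:basic}, for $t\ge1$,
$$\|h_t\|^2=\sum_v\pi_t(v)h_t(v)\le h_{t-1}(\cN)\,h_t(\cN).$$
Let $t_0=\lfloor T/2\rfloor$.
Since $\|h_t\|$ is nonincreasing,
$$t_0\|h_{t_0}\|\le\sum_{t=1}^{t_0}\frac{h_{t-1}(\cN)+h_t(\cN)}2\le T\gamma,$$
and hence $\|h_{t_0}\|\le3\gamma$.

Apply Lemma~\ref{lem:growth} with $a=h_{t_0}$ and with $b$ the indicator of $S$.
Then $\varphi_t=\pi_{t_0+t}(S)$ and $\|b\|\le\sqrt{qN}$.
Whenever $\varphi_t\ge q\gamma$ and $t-1\ge T/4$, the logarithm in the lemma is at most $\Lambda/2$, so that $\varphi_{t-2}\ge(1-8\Lambda/T)\varphi_t$.
Induction on $j$ then gives
$$\pi_{T-2j}(S)\ge\Big(1-\frac{8\Lambda j}T\Big)\pi_T(S)\ge\frac{\pi_T(S)}2\ge q\gamma$$
for $0\le j\le T/(16\Lambda)$.
The condition $t-1\ge T/4$ holds throughout because $2j\le T/16$.
There are at least $T/(16\Lambda)$ such $j$, so~\eqref{eq:total} yields $T\pi_T(S)/(32\Lambda)\le qT\gamma$.
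This proves~\eqref{eq:conc}.

\section{Construction of the chain of cliques}\label{app:chain}

Let $K=N/r$ exceed a sufficiently large absolute constant $K_0$, and put
\begin{gather*}
J=\lfloor10^{-5}\log K\rfloor\ge1,\quad D=\lceil rK^{1/4}\rceil,\quad U=1000Jr^3,\\
w=\lceil D/r^{3/2}\rceil,\quad \ell=1+\lceil w^2r^3/D^2\rceil,\quad p=\lceil2D/r^3\rceil.
\end{gather*}
For large $K_0$ we have $2D^2\le Nr$ and $D\le N/4$.

\subsection{The graph}

The chain is a sequence of layers
$$R_0,\ \text{link},\ R_1,\ \text{link},\ \dots,\ R_J,\ W,\ F,\ W'.$$
Each $R_j$ is a clique of $D$ vertices, and all other layers are independent sets.
A link consists of $\ell$ layers of $w$ vertices.
Consecutive layers are completely joined, with one exception: $|W|=pD$, and each vertex of $R_J$ is joined to its own $p$ vertices of $W$.
The layer $W'$ contains all remaining agents.

Define the resistance between consecutive layers as the reciprocal of the number of edges between them.
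The total resistance from $R_j$ to $R_{j+1}$ is $\rho=2/(Dw)+(\ell-1)/w^2$.
Since $w\le D$ and $w^2r^3/D^2\ge1$,
$$r^3/D^2\le\rho\le4r^3/D^2.$$
A link has at most $4D$ vertices.
Indeed, if $D>r^{3/2}$, then $w\le2D/r^{3/2}$ and $\ell\le5$; otherwise $w=1$ and $\ell\le3r^3/D^2\le3D$.
Consequently, at most $6D^2$ edges touch a link.
The passage from $R_J$ to $F$ has resistance at most $2/(pD)\le\rho$, and it has $pD(1+r)\le3D^2$ edges.

Thus $O(rK^{1/2})$ vertices lie outside $W'$, and $O(r^2K^{1/2}\log K)$ edges avoid $F$.
For large $K_0$, the graph therefore exists, $|W'|\ge N/2$, and at most $rN/4$ edges avoid $F$.
In particular, $F$ carries at least one third of the total degree.

All vertices of a layer have the same number of neighbors in each layer.
So the layer occupied by the walk is a reversible birth--death chain with the above resistances.
For a walk started in $R_0$, put
$$\phi_t:=\pi_t(F)/r,\qquad\Phi_T:=\sum_{t=1}^T\phi_t.$$
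Every $v\in F$ has the neighbor set $W\cup W'$, so $\pi_t(v)=h_{t-1}(W\cup W')=\phi_t$.
Hence, over $T$ steps,
\begin{align}\label{eq:feed}
\Gamma(W\cup W')=\Phi_T.
\end{align}

\subsection{Choice of the switching time}

We first show that early arrival is unlikely.
Let $\beta=e^{3005}$ and $\tau=\lfloor Jr^3/\beta\rfloor$.
Let $\psi$ equal $\beta^j$ on $R_j$ and be harmonic on the links.
The total degree of $R_j$ is at least $D^2$.
So on $R_j$ with $j<J$,
$$\cP\psi-\psi\le\frac{\beta^{j+1}}{D^2\rho}\le\frac\beta{r^3}\psi.$$
Hence $(1+\beta/r^3)^{-t}\psi(X_t)$ is a supermartingale until the walk reaches $R_J$.
The probability of reaching $R_J$ by time $\tau$ is thus at most $(e/\beta)^J$, and
\begin{align}\label{eq:early}
\Phi_\tau\le Jr^2e^{-3004J}.
\end{align}

Next we bound $\Phi_U$ from below.
Write $R_{J+1}:=F$, and start the walk in $R_j$ with $0\le j\le J$, ignoring $R_{j-1}$ when $j=0$.
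We use the standard resistance formulas for hitting probabilities and Green's functions~\cite[Ch.~2]{lyons}.
The walk reaches $R_{j+1}$ before $R_{j-1}$ with probability at least $1/2$.
The expected time to reach one of them is at most $\rho$ times the total degree of the layers between them, hence at most $25D^2\rho\le100r^3$.
By Markov's inequality, the walk reaches $R_{j+1}$ within $400r^3$ steps with probability at least $1/4$.

So from $R_0$ the walk reaches $F$ within $800Jr^3$ steps with probability at least $4^{-J-1}$.
In a reversible chain, the return probability at even times is at least the stationary probability, which for the layer $F$ is at least $1/3$.
At least $100r^3$ such times remain before $U$.
Therefore
\begin{align}\label{eq:late}
\Phi_U\ge4^{-J}r^2.
\end{align}

Let $\delta:=11U/D$.
Since $K^{-1/4}\le e^{-25000J}$, we have $\delta\le11000Jr^2e^{-25000J}$.
We claim that some $T$ with $\tau<T\le U$ satisfies
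\begin{align}\label{eq:onset}
\frac{r^3}3\phi_T>\Phi_{T-1}+2\delta.
\end{align}
Otherwise $\Phi_T+2\delta\le(1+3/r^3)(\Phi_{T-1}+2\delta)$ for all these $T$.
By~\eqref{eq:early}, this would give
\begin{align*}
\Phi_U&\le e^{3000J}(\Phi_\tau+2\delta)\\
&\le Jr^2\big(e^{-4J}+22000e^{-22000J}\big)<4^{-J}r^2,
\end{align*}
contradicting~\eqref{eq:late}.
Fix such a $T$.

\subsection{The cycle}

The cycle consists of
\begin{enumerate}[1)]
\item $U+1$ steps on the complete bipartite graph between $R_0$ and its complement;
\item $T$ steps on the chain;
\item $U$ steps on the lollipop of Section~\ref{sec:lolli};
\item $U$ steps on the complete graph.
\end{enumerate}
Every phase lasts at least $T>Jr^3/\beta\ge c_0r^3\log K$ steps, where $c_0=1/(2\cdot10^5\beta)$.
Start the cycle from a law satisfying~\eqref{eq:flat}.

In phases 1, 3 and 4, every agent outside $F$ has degree at least $D$.
These agents therefore collect an influence of at most $4U/D$.
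In phase 2, the cliques collect at most $U/D$ for the same reason.
For the links, apply~\eqref{eq:cut} to initial segments of layers.
It shows that the averages of $\Gamma$ over consecutive layers differ by at most the resistance between them.
So the link following $R_j$ collects at most $4D(\Gamma(R_j)/D+\rho)$, and all links together collect at most $4U/D+16Jr^3/D\le5U/D$.
These contributions add up to at most $10U/D$.

It remains to account for $W\cup W'$ in phase 2, where its degrees are at least $r$.
The event $X_0\in R_0$ has probability at most $2D/N\le1/2$.
It contributes at most $(2D/N)(U/r)\le U/D$, which brings the total so far to at most $\delta$.

Now condition on $X_0\notin R_0$.
Since $U+1$ is odd, phase 2 starts in $R_0$.
Then $W\cup W'$ collects $\Phi_T$, by~\eqref{eq:feed}, and phase 3 starts with mass $\phi_T$ on each vertex of $F$.

On the lollipop, a walk from $j\in F$ collects the expected influence $\chi_j=\sum_{i=j}^ri$ before the hitting time $\sigma$.
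Indeed, $\chi$ solves $(\cD-\cA)\chi=1$ on $F$ with $\chi_{r+1}=0$.
Stopping after $U$ steps loses at most $\chi_1\Pr(\sigma>U)\le r^4/U\le r/1000$.
So in phase 3 the set $F$ collects at least
$$\phi_T\Big(\sum_{i=1}^ri^2-\frac{r^2}{1000}\Big)\ge\Big(\frac{r^3}3+1\Big)\phi_T,$$
where we used $r\ge2$.

The margin over the cycle is therefore at least
$$\Pr(X_0\notin R_0)\Big(\frac{r^3}3\phi_T-\Phi_{T-1}\Big)-\delta,$$
which is positive by~\eqref{eq:onset}.
By the argument at the start of Section~\ref{sec:lolli}, $F$ is dominant for the corresponding periodic sequence.
This proves (iii).

\end{document}
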